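# An Approximation Scheme for Capacitated Pickup and Delivery in Bounded Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A vehicle with room for $k$ items must carry $n$ unit items (pegs) to $n$ demand points (slots), without unloading any item on the way. For identical items this is the $k$-delivery TSP. Charikar, Khuller and Raghavachari approximated it within a factor of about 5 in general metrics and about 4 in the plane. We give a deterministic $(1+\epsilon)$-approximation that runs in quasi-polynomial time in every metric of fixed doubling dimension, including Euclidean space of any fixed dimension. The capacity is part of the input and is never exceeded.

The result also holds when a fixed number of different commodities share the vehicle. It rests on a compression theorem. At small extra cost, the visits of a tour to a region can be rebuilt from pieces of only polylogarithmically many types, while every visit enters and leaves with exactly its original load.

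**Keywords:** Vehicle routing, Pickup and delivery, Approximation schemes, Doubling metrics.

## 1. Introduction

Much of the theory of capacitated routing assumes that all goods start at one depot. This fails when a truck rebalances bicycle stations [6], or when it collects returns while making deliveries [7]. The load then rises and falls along the route, and different goods compete for space. We ask whether geometry still allows such routes to be approximated arbitrarily well.

**$k$-Delivery TSP with $c$ commodities:** The input consists of $n$ pegs and $n$ slots in a metric space, a capacity $k$, and a starting point $q$. Each peg and slot belongs to one of $c$ commodities, and each commodity has equally many pegs and slots. The vehicle leaves $q$ empty, collects every peg, fills every slot with a peg of the right commodity, and returns to $q$. It holds at most $k$ pegs in total and unloads only at slots. The goal is to minimize the distance traveled.

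The case $c=1$ is the $k$-delivery TSP. Chalasani, Motwani and Rao [8] gave the first constant ratio, which Anily and Bramel [2] improved. Charikar, Khuller and Raghavachari [9] obtained 5 in general and $4+\epsilon$ in the plane, with slightly larger values for odd $k$. He and Zhang [14] recently reached $13/4$.

Approximation schemes have been developed for the special case in which all pegs lie at $q$. In the plane there are polynomial schemes for restricted values of $k$ [13, 5, 1]. For unrestricted $k$, Das and Mathieu [11] gave a quasi-polynomial scheme in the plane, and Sitters [17] reduced the time to $n^{O(\log\log n)}$ for fixed $\epsilon$. Jayaprakash and Salavatipour [15] gave a quasi-polynomial scheme for doubling metrics. We know of no published scheme for unrestricted $k$ when pegs and slots are both spread over the plane.

**Our Results:**

- For fixed $c$, fixed doubling dimension and arbitrary $k$, we compute a $(1+\epsilon)$-approximate tour in quasi-polynomial time (Theorem 2.1). These instances are therefore not APX-hard, unless NP has quasi-polynomial algorithms.
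- In such metrics the theorem covers the $k$-delivery TSP ($c=1$) and routing from a depot with freely interleaved unit deliveries and returns ($c=2$). It also covers the swapping problem [3] with no drops and a fixed number of object types ($k=1$).

**Significance of our work:** The single-depot schemes use the fact that a trip stays feasible when customers are removed from it. This lets them round the number of customers on each partial trip. With scattered supplies, a skipped pickup may leave a distant slot unserved, and a skipped delivery may cause an overflow much later. An error of one item can make the tour infeasible. With several commodities the quantities to be rounded are also vectors, so they cannot simply be sorted and grouped.

We preserve exactly the loads with which the tour enters and leaves a region, and do all rounding inside it. Most visits trade a few pegs and slots with a small set of donor visits, always in the direction that frees space. The donors are then rebuilt at a constant-factor loss. After the trade, a typical piece of a visit has just one unrounded parameter, the amount of room it needs. That parameter is a scalar and can be sorted.

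**Note:** If the starting point is free, as in [9], we try each peg location as $q$. Larger supplies and demands are represented by coincident pegs and slots, so $n$ counts items and a demand may be split between visits. We do not obtain polynomial running time, and the schemes in [15, 17] are faster in their special cases.

**Preemptive Tours:** Our guarantee is relative to the best tour without intermediate drops. For $c=1$ and a free start, that optimum is at most twice the optimum with drops [14]. Our tour is then within $2+\epsilon$ of the latter. We do not give a scheme for the preemptive problem itself.

**Related Work:** The $k$-delivery TSP is polynomial on paths and NP-hard on trees [19]. With one commodity per peg, our problem becomes dial-a-ride [10], to which the scheme does not extend.

We borrow several tools. Dynamic programming over a random hierarchy follows Arora [4] and Talwar [18]. Distances perturbed by a hierarchy appear in geometric matching [16]. Das and Mathieu [11] remove short stretches of a route and serve them separately. Section 3.3 uses the linear grouping of Fernandez de la Vega and Lueker [12], which [15] applies to partial tours. Sitters [17] also exchanges segments between geometrically similar tours. Lemma 3.2 is the block-matching argument of [8]. The main new step is the trade in Section 3.2.

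**Outline of the paper:** Section 2 presents the algorithm and analyzes it using the compression theorem. Section 3 proves that theorem.

**Notation:** Pegs and slots are called *terminals*, and $V$ is the set of all $2n$ of them. The *kind* of a terminal specifies its commodity and whether it is a peg or a slot. A *load* is a vector $x\in\mathbb Z_{\ge0}^c$, and $|x|$ is the sum of its entries. The metric is $d$, and OPT is the optimal length. We assume $n\ge2$, $k\le n$ and $\epsilon\le1/2$. Logarithms are binary, and $\lambda=\lfloor\log n\rfloor+1$.

The doubling dimension is the least integer $\dim\ge1$ such that every ball is covered by $2^{\dim}$ balls of half the radius. We use only the resulting *packing bound*: a set of diameter at most $D$, whose pairwise distances exceed $\rho\le D$, has at most $(4D/\rho)^{\dim}$ points. Constants in $O(\cdot)$ may depend on $c$ and $\dim$, except in exponents.

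## 2. An approximation scheme for $k$-delivery TSP

We prove the following theorem.

**Theorem 2.1:** *Fix $c$ and $\dim$. There is a deterministic algorithm for non-preemptive $k$-delivery TSP with $c$ commodities, in metrics of doubling dimension at most $\dim$, that returns a feasible tour of length at most $(1+\epsilon)\mathrm{OPT}$. For every capacity $k$, its running time is*
$$\exp\left((\epsilon^{-1}\log n)^{O(c^2\dim)}\right).$$

### 2.1. Overview of the algorithm

We decompose $V$ into nested clusters. Each cluster is served by a collection of pieces, and the pieces of a cluster are formed by joining pieces of its children. A dynamic program finds the best such construction in which every cluster uses few distinct types of pieces.

A *run* $R$ is a nonempty sequence of distinct terminals. Its length $\mathrm{len}(R)$ is the sum of the distances between consecutive terminals. A *profile* is a triple $(x,y,h)$ of two loads and an integer *height*, with $|x|,|y|\le h\le k$. A run *fits* this profile if a vehicle of capacity $h$ that enters with load $x$ can serve it and leaves with load $y$. A tour is thus a run on all of $V$ that fits $(0,0,k)$.

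Additional items may ride through a run as passengers. Accordingly, for any load $p$ we write
$$(x,y,h)\preceq(x+p,\,y+p,\,h')\qquad\text{when } h+|p|\le h'.$$
This relation is transitive, and a run that fits a profile fits every larger one. Profiles $\pi_1,\dots,\pi_t$ *build* $(x,y,h)$ if there are loads $x=z_0,z_1,\dots,z_t=y$ with $\pi_j\preceq(z_{j-1},z_j,h)$ for all $j$.

A *type* is a triple $(u,v,\pi)$, where $\pi$ is a profile and $u,v\in V$ are waypoints. A *piece* of this type is a run that fits $\pi$. Its *cost* is the length of the walk from $u$ through the run to $v$. The waypoints need not be served by the piece.

A *chain* for $(u,v,\pi)$ is a nonempty sequence of types $(u_j,v_j,\pi_j)$, $1\le j\le t$, whose profiles build $\pi$. Its *link cost* is
$$d(u,u_1)+\sum_{j<t}d(v_j,u_{j+1})+d(v_t,v).$$
The definitions and the triangle inequality give two facts.

- **(F1)** Concatenating disjoint pieces along a chain for $\tau$ gives a piece of type $\tau$. Its cost is at most the sum of their costs and the link cost.
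- **(F2)** If a member $\sigma$ of a chain for $\tau$ is replaced by a chain for $\sigma$, the result is a chain for $\tau$. Its link cost is at most the sum of the two link costs.

The next theorem shows that few types suffice. It holds in any metric.

**Theorem 2.2 (Compression):** *Let $1/\gamma\ge2$ be an integer and let $D>0$. Let $C\subseteq V$ have diameter at most $D$, and let it be partitioned into at most $K$ cells of diameter at most $\gamma D/\lambda$. Let $R_1,\dots,R_m$ be disjoint runs in $C$ of total length $\Lambda$. Put $\tau_j=(u_j,v_j,\pi_j)$, where $u_j,v_j$ are the first and last terminals of $R_j$, and $\pi_j$ is any profile that $R_j$ fits.*

*Then the terminals of these runs can be repartitioned into pieces, and the pieces arranged into chains for $\tau_1,\dots,\tau_m$, so that:*

*(a) the piece costs and link costs total at most $\Lambda+O(\gamma)(\Lambda+mD)$;*

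*(b) the pieces have at most $Z_0=O\big((K\lambda/\gamma)^{(2c+1)^2}\big)$ distinct types.*

### 2.2. The algorithm

Let $\Delta$ be the diameter of $V$. The case $\Delta=0$ is trivial, so assume $0<\Delta\le\mathrm{OPT}$. Set
$$D_i=2^{-i}\Delta,\qquad L=\lceil\log(n/\epsilon)\rceil,\qquad H=L+\lambda+1,\qquad \beta=\epsilon/L,$$
$$\gamma=1/\lceil H/(\beta\epsilon)\rceil,\qquad B=48^{\dim},\qquad r=\lceil\log(\lambda/\gamma)\rceil,\qquad K=B^r.$$
Let $Z=1+HZ_0$, with $Z_0$ from Theorem 2.2.

1. Choose a maximal subset of $V$ with pairwise distances greater than $\epsilon\Delta/n$, and move each terminal to its nearest chosen point. From now on $d$ refers to the new positions.

2. For $1\le i\le L$, let $\rho_i=D_i/4$. Choose a maximal set $N_i\subseteq V$ with pairwise distances greater than $\rho_i$, and order it arbitrarily.

3. Perform the following steps for $\theta=1$ and for each value $\theta=d(u,v)/\rho_i$ in $[1,2]$, where $u,v\in V$ and $1\le i\le L$.

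   (a) *Build the clusters.* The only cluster at level 0 is $V$. For $1\le i\le L$, assign each terminal to the first center in $N_i$ within distance $\theta\rho_i$. Split each cluster of level $i-1$ according to these centers. For $L<i\le H$, split each non-singleton cluster into two nearly equal parts, and copy each singleton.

   (b) *Perturb the metric.* For distinct terminals, let $t(u,v)=D_i$, where $i$ is the last level at which they share a cluster. Let $t(u,u)=0$. Then $t$ is an ultrametric, so $d'=d+\beta t$ is a metric. Measure piece costs and link costs in $d'$.

   (c) *Fill the table.* A state $(C,Q)$ consists of a cluster $C$ and a multiset $Q$ of at most $|C|$ types, at most $Z$ of them distinct. Compute $F(C,Q)$ from the leaves upward.
   - At a leaf $\{z\}$, if $Q=\{(u,v,\pi)\}$ and the run $(z)$ fits $\pi$, the value is $d'(u,z)+d'(z,v)$. Otherwise it is infinite.
   - At any other cluster, choose a state $(C',Q')$ for each child. Arrange all members of the multisets $Q'$ into chains, one for each member of $Q$. The value is the minimum, over these choices, of $\sum F(C',Q')$ plus the link costs.

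4. Over all $\theta$ and all $u,v\in V$, minimize
$$d(q,u)+F\big(V,\{(u,v,(0,0,k))\}\big)+d(v,q).$$
Return the corresponding tour.

### 2.3. Analysis

By (F1) and induction, a finite entry $F(C,Q)$ yields a partition of $C$ into pieces with types $Q$ and total cost at most $F(C,Q)$. Any tour returned in Step 4 is therefore feasible. Since $d\le d'$, its length is at most the minimum computed there. It remains to bound this minimum.

#### 2.3.1. Bounding the perturbation

**Lemma 2.3:** *A cluster of level $i$ has $d$-diameter at most $D_i$ and at most $B$ children. Clusters of level $H$ are singletons. For some $\theta$ tried by the algorithm, an optimal tour of the original instance has length $(1+O(\epsilon))\mathrm{OPT}$ when its edges between terminals are measured in $d'$.*

*Proof:* For $1\le i\le L$, the diameter is at most $2\theta\rho_i\le D_i$. The centers used by a cluster of level $i-1$ form a set of diameter at most $D_{i-1}+4\rho_i=12\rho_i$. By the packing bound there are at most $B$ of them. Since $D_L\le\epsilon\Delta/n$, clusters of level $L$ have diameter zero. The remaining $\lambda+1$ halvings produce singletons.

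Choose $\theta$ uniformly from $[1,2]$. If $u$ and $v$ receive different centers at level $i$, then $\theta\rho_i$ lies between $d(z,u)$ and $d(z,v)$ for some $z\in N_i$. Such a center is within $2\rho_i$ of $u$ or $v$, so there are at most $2\cdot16^{\dim}$ candidates. For each candidate the event has probability at most $d(u,v)/\rho_i$. Hence
$$\mathbb E\,t(u,v)\le D_L+\sum_{i=1}^L D_{i-1}\cdot2\cdot16^{\dim}\,\frac{d(u,v)}{\rho_i}=D_L+O(L)\,d(u,v).$$

Step 1 changes the length of any tour by at most $4\epsilon\Delta$, and $2nD_L\le2\epsilon\Delta$. Summing over the optimal tour and multiplying by $\beta=\epsilon/L$ gives an expected increase of $O(\epsilon)\mathrm{OPT}$. Every hierarchy that arises for some $\theta\in[1,2]$ arises for one of the values tried. □

#### 2.3.2. Bounding the table entries

**Lemma 2.4:** *There is a constant $\alpha$ with the following property. Suppose a cluster $C$ of level $i$ is partitioned into pieces of total cost $X$, and their multiset of types $Q$ has at most $1+iZ_0$ distinct members. Then*
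$$F(C,Q)\le(1+\alpha\gamma/\beta)^{H-i}X.$$

*Proof:* All lengths here are in $d'$. The claim is immediate for $i=H$. Let $i<H$, and assume it for level $i+1$.

If the run of a piece lies in one child, pass the piece to that child with its type unchanged. This is a chain with one member and no link cost.

Cut every other piece into maximal subruns that lie in single children. Give each subrun its own first and last terminals as waypoints. Its profile consists of its entry and exit loads within the piece and the height of the piece. These types form a chain for the original type, and the total cost, including links, is unchanged.

A piece cut into $s\ge2$ subruns contains $s-1\ge s/2$ edges between different children. Each such edge has length at least $\beta D_i$. There are thus at most $2X/(\beta D_i)$ subruns in all.

Each child has diameter at most $(1+\beta)D_{i+1}\le D_i$. Its descendants at level $\min(H,i+1+r)$ form at most $K$ cells, each of diameter at most $D_{i+r}\le\gamma D_i/\lambda$. Apply Theorem 2.2, with $D=D_i$, to the subruns in each child. By (F2), the new pieces form chains for the types of the pieces that were cut. The total cost of all pieces and links is at most
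$$X+O(\gamma)(X+2X/\beta)\le(1+\alpha\gamma/\beta)X$$
for a suitable constant $\alpha$.

Each child is now partitioned into pieces with at most $1+iZ_0$ inherited types and $Z_0$ new ones. The induction hypothesis and the recurrence in Step 3(c) complete the proof. □

#### 2.3.3. Proof of Theorem 2.1

Take $\theta$ from Lemma 2.3. Regard the optimal tour as a single piece with profile $(0,0,k)$, with its first and last terminals as waypoints. Since $\gamma/\beta\le\epsilon/H$, Lemma 2.4 bounds the minimum in Step 4 by
$$e^{\alpha\epsilon}(1+O(\epsilon))\mathrm{OPT}=(1+O(\epsilon))\mathrm{OPT}.$$
Undoing Step 1 adds at most $4\epsilon\,\mathrm{OPT}$. Dividing $\epsilon$ by a constant gives the stated ratio.

There are $n^{O(c)}$ types, and hence $n^{O(cZ)}$ states. For fixed states of a cluster and its children, the best arrangement into chains is found by a shortest-path computation. A node records how many copies of each type have been used from each multiset. If a chain is in progress, the node also records its target type, the current waypoint and load, and whether the chain is still empty. There are three sorts of arcs.

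- Begin a chain for an unused $(u,v,(x,y,h))\in Q$, at waypoint $u$ with load $x$.
- Append an unused child type $(u',v',\pi')$ with $\pi'\preceq(z,z',h)$, where $z$ is the current load. Pay the distance to $u'$, and continue from $v'$ with load $z'$.
- End a nonempty chain whose current load is $y$, paying the distance to $v$.

The path must finish with every type used and no chain in progress. The graph has $n^{O(c+BZ)}$ nodes, and only $O(n^2L)$ values of $\theta$ are tried. The total time is therefore $n^{O(cBZ)}$. Since $1/\gamma=(\epsilon^{-1}\log n)^{O(1)}$ and $K=(\lambda/\gamma)^{O(\dim)}$, this is the claimed bound. □

## 3. Proof of the compression theorem

We use the notation of Theorem 2.2. The *$j$th route* is a walk from the fixed waypoint $u_j$, through a sequence of terminals, to the fixed waypoint $v_j$. Initially the sequence is $R_j$, so the routes have total length $\Lambda$. We modify the routes and cut each into parts whose profiles build $\pi_j$. We first restrict the entry and exit loads of the parts, then their heights, and finally their waypoints.

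### 3.1. Pairings and flat runs

A *pairing* of a run matches some of its pegs to later slots of the same commodity. Unmatched slots are *imports*, and unmatched pegs are *exports*. Each pair, import or export represents one item. That item is aboard from its peg, or from the start of the run, until its slot, or until the end.

The profile of a paired run is $(x,y,h)$, where $x$ counts the imports, $y$ counts the exports, and $h\ge1$ is the largest number of items aboard. The run fits this profile. We use two observations.

- **(P1)** A run that fits $\pi$ has a pairing whose profile is $\preceq\pi$. To find one, follow the individual items as the vehicle serves the run. Those aboard throughout are the passengers.
- **(P2)** Cut a paired run into consecutive parts, and let each part keep the pairs that lie inside it. The profiles of the parts build the profile of the whole. For each part, the items that span it are its passengers.

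**Lemma 3.1:**

*(a) Let $S$ be a set of terminals of a run $R$, and let $\eta$ be an integer with $1\le\eta\le\gamma|S|$. Some $\eta$ members of $S$ lie on a path of length at most $\gamma\,\mathrm{len}(R)$.*

*(b) Any $s$ paths in $C$, of total length $X$, can be joined into one path of length at most $2X+s\gamma D+KD$.*

*Proof:* For (a), list $S$ in run order and take $1/\gamma$ disjoint blocks of $\eta$ consecutive members. Their lengths total at most $\mathrm{len}(R)$, so the shortest block suffices.

For (b), sort the paths by the cell of their first point. Traverse each path, return to its first point, and move to the next path. That last move costs at most $\gamma D$, except for fewer than $K$ changes of cell. □

**Lemma 3.2 (after [8]):** *Suppose a nonempty set of terminals lies on a path of length $T$. Suppose also that its pegs can be perfectly matched to its slots, respecting commodities, with total distance $A$. For every integer $1\le w\le k$, the set can be ordered into a run that fits $(0,0,w)$ and has length at most $12cT+2A/w$.*

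*Proof:* Consider one commodity, whose share of the matching costs $A_i$. Set aside fewer than $w$ matched pairs, so that the number remaining is divisible by $w$. Cut the remaining pegs, in path order, into blocks of $w$, and do the same for the slots. The matching induces a $w$-regular bipartite multigraph on the blocks. It decomposes into $w$ perfect matchings, one of which costs at most $A_i/w$.

Take the peg blocks in order. Serve a peg block $P$, serve its matched slot block $S$, and return to the start of $P$. If their matching edge has length $e$, this costs at most $3\,\mathrm{len}(P)+3\,\mathrm{len}(S)+2e$. Advancing between peg blocks costs at most $T$ overall. The total is at most $7T+2A_i/w$.

Any two of the terminals are within distance $T$. Reaching and serving the pegs set aside, and then their slots, costs at most $4T$. Moving to the next commodity costs at most $T$. □

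Let $w$ be a power of two. A *flat run* for $(x,y,w)$ consists of the following, in order:

1. a block of $x_i$ slots for each commodity $i$;
2. at most two runs that fit $(0,0,w)$;
3. a block of $y_i$ pegs for each commodity $i$.

Cut each block according to the binary expansion of its size. This gives $O(\lambda)$ parts, each with one of the *elementary* profiles
$$(2^se_i,0,2^s),\qquad(0,2^se_i,2^s),\qquad(0,0,2^s),$$
where $e_i$ is a unit vector. There are at most $(2c+1)\lambda$ elementary profiles. Those of a flat run build $(x,y,h)$ whenever $|x|,|y|,w\le h$.

**Lemma 3.3:** *A paired run $R$ with profile $(x,y,h)$ can be reordered into a flat run for $(x,y,w)$, where $w=2^{\lfloor\log h\rfloor}$, of length $O(\mathrm{len}(R))$.*

*Proof:* At most $h$ pairs span any edge of $R$, so the pairs have total distance at most $h\,\mathrm{len}(R)$. Since $w>h/2$, Lemma 3.2 serves them at cost $O(\mathrm{len}(R))$. Put the imports before them and the exports after them, keeping the original order within each commodity. Each of these blocks, and each connecting edge, has length at most $\mathrm{len}(R)$. □

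Flattening every run would give few types, but would lose a constant factor. We will flatten only an $O(\gamma)$ fraction.

### 3.2. Rounding the loads

Put
$$\delta=\frac{\gamma}{8(c+1)K}.$$
Call a nonnegative integer *round* if it equals $a2^s$ for integers $s\ge0$ and $0\le a<2^{\lceil\log(1/\delta)\rceil+1}$. There are $O(\lambda/\delta)$ round numbers up to $n$. Any nonnegative integer $N$ can be rounded either up or down to a round number with a change of at most $\delta N$. Call a load *regular* if each coordinate is a sum of at most $2c+1$ round numbers.

**Lemma 3.4:** *The terminals can be redistributed among the routes, increasing their total length by $O(\gamma)(\Lambda+mD)$, so that each route is of one of three sorts:*

1. *It is unchanged and forms a single part. There are $O((K\lambda/\gamma)^{(2c+1)^2})$ such routes.*
2. *It consists of $O(\lambda)$ parts with elementary profiles.*
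3. *It consists of $O(\lambda)$ parts with elementary profiles and at most $2c+1$ paired runs, called sections, whose entry and exit loads are regular.*

*In every case, the profiles of the parts of route $j$ build $\pi_j$.*

*Proof:* By (P1), fix for each $R_j$ a pairing with profile $(x,y,h)\preceq\pi_j$. It suffices to build this smaller profile.

**Stops and groups.** For each nonempty set $S\subseteq C$, fix a cell containing at least $|S|/K$ of its members. Call this cell the *home* of $S$.

For each commodity, let $I$ be the set of imports of a run and $E$ the set of its exports. If $I$ is nonempty, place a marker immediately before the first member of $I$ that lies in its home. If $E$ is nonempty, place a marker immediately after the last member of $E$ that lies in its home. These markers are the *stops* of $I$ and $E$. The stops of all commodities divide the run into at most $2c+1$ *sections*. Add empty sections so that there are exactly $2c+1$.

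For each kind, consider the unmatched terminals of that kind in the whole run, and those of them in each numbered section. This gives $2c(2c+2)$ sets. The *key* of the run records $\lfloor\log h\rfloor$ and, for each of these sets $S$, either that it is empty or its home and $\lfloor\log|S|\rfloor$. There are at most $\lambda(1+K\lambda)^{2c(2c+2)}$ keys.

Group the runs by key, and leave groups of fewer than $K/\gamma$ runs unchanged. These are the routes of the first sort.

Now fix a group of $M\ge K/\gamma$ runs, with total length $\Lambda_G$. Let $w=2^{\lfloor\log h\rfloor}$, which is the same for all of them. Call the shortest $\lceil\gamma M\rceil$ runs *donors* and the others *recipients*. There are at most $2\gamma M$ donors, and their total length is at most $2\gamma\Lambda_G$.

**Changing a recipient.** For each nonempty import set $I$ of a recipient, do the following.

(i) Remove $\lfloor\delta|I|\rfloor$ members of $I$ that follow its stop.

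(ii) In each section after the stop, remove further members of $I$ to round their number down.

(iii) In each section before the stop, let $S$ be the members of $I$ in that section. Add slots of the same commodity to round $|S|$ up. Take them from the donors' imports in the home of $S$. Insert them in the section as one block, immediately after a member of $S$ in that cell.

(iv) At the stop, insert a block of slots of that commodity, taken from the donors' imports in the home of $I$. Choose its size so that the total number added equals the total number removed.

The number added in (iii) is an integer no larger than $\delta|I|$, so it is at most the number removed in (i). The block in (iv) therefore has size between $0$ and $2\delta|I|$.

Treat each export set in the same way with time reversed. Pegs are then removed before the stop, and the donors' exports are added at or after it.

Finally, for each commodity and each two distinct sections, consider the pairs with their peg in the earlier section and their slot in the later one. Round their number down by removing equally many of these pegs and slots. All these pegs precede all these slots, so the remaining ones can be paired again.

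Choose every removed set by Lemma 3.1(a). This is possible in (i) because at least $|I|/K$ imports follow the stop and $\delta\le\gamma/K$. Every other removal takes at most a $\delta$ fraction of the set from which it is chosen.

**Feasibility of a recipient.** Every added slot lies at or before its stop, and every removed import lies after that stop. Reassign the affected imported items to the added slots. Each then leaves the vehicle earlier than before. Likewise, each affected exported item boards later. Removing pegs together with equally many later slots cannot increase the load anywhere. The new paired run therefore has profile $(x,y,h')$ with $h'\le h$.

Cut this run into its nonempty sections and the blocks at the stops. Cut those blocks by binary expansion. By (P2), the profiles of the parts build $(x,y,h')$, and hence $\pi_j$.

Regard a section as a paired run on its own. Its entry load in one commodity counts the route's imports in that section and the pairs arriving from each earlier section. All these counts are round, so the entry load is regular. The same holds for the exit load. Recipients are thus of the third sort.

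**The donors have enough terminals.** Fix a kind and a cell from which terminals are requested. Among all sets described by the keys of runs in this group, let $s$ be the largest size of one with this kind and this home. A recipient makes at most $2c+2$ such requests, each for at most $2\delta s$ terminals.

All donors have the same key as the run attaining $s$. Each therefore has at least $s/(2K)$ unmatched terminals of this kind in this cell. The supply is sufficient because
$$M(2c+2)\cdot2\delta s=\gamma M\cdot\frac{s}{2K}.$$

List the available terminals donor by donor, in run order. They form a path of length at most $2\gamma\Lambda_G+M\gamma D$. Meet the requests with consecutive blocks of this path. Only $O(1)$ combinations of kind and cell occur in the group.

Each block is inserted next to an original terminal in the same cell, so inserting it costs at most its length plus $2\gamma D$. Perform all insertions before any removal. Removals only shorten a route. Each recipient receives $O(1)$ blocks, so the total length of the recipients grows by $O(\gamma)(\Lambda_G+MD)$.

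**Rebuilding the donors.** Call a terminal *loose* if it was removed from a recipient, or if it is an import or export still held by a donor. The loose terminals lie on $O(M)$ paths of total length $O(\gamma\Lambda_G)$. Since $K\le\gamma M$, Lemma 3.1(b) places them on a single path $\Pi$ with
$$\mathrm{len}(\Pi)=O(\gamma)(\Lambda_G+MD).$$

Each recipient gave up as many imports and exports of each kind as it took. The loose imports and exports therefore have exactly the original totals of the donors. For each kind, list them in the order of $\Pi$, and give each donor a consecutive block of its original size.

Make each donor a flat run. It serves its new import blocks, then its own original pairs as in Lemma 3.3, and then its new export blocks. Including connecting edges, these routes have total length
$$O\big(\mathrm{len}(\Pi)+\gamma\Lambda_G+\gamma MD\big).$$

It remains to serve the pegs and slots removed from the recipients' pairs. They are balanced in each commodity. The items passing from one given section to another are all aboard at the same moment, so there are at most $h<2w$ of them. Hence the whole group loses $O(\delta Mw)$ pairs, and any matching of these terminals costs $O(\delta MwD)$.

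By Lemma 3.2, they form a run that fits $(0,0,w)$ and has length $O(\mathrm{len}(\Pi)+\delta MD)$. Insert it after the import blocks of one donor. The connections cost at most $2D\le2\gamma MD$.

Every donor is now flat. It has its original entry and exit loads, and $w$ is at most its original height. Donors are thus of the second sort, and every terminal is served exactly once. Summing the increases over the groups proves the lemma. □

### 3.3. Rounding the heights

There are at most $(2c+1)m$ sections, of total length $O(\Lambda+mD)$. Put two sections in the same *class* if they agree in all of the following:

- the entry load $x$ and the exit load $y$;
- the cell of the first terminal and the cell of the last;
- $\lfloor\log h\rfloor$, where $h$ is the height;
- $\lfloor\log(1+\mathrm{len}/D)\rfloor$.

A section has length less than $2nD$, so the last quantity takes at most $\lambda+1$ values. The number of classes is
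$$O\big((\lambda/\delta)^{2c(2c+1)}K^2\lambda^2\big).\tag{1}$$

**Lemma 3.5:** *At an additional length of $O(\gamma)(\Lambda+mD)$, the sections can be exchanged between routes, and some of them flattened, so that each class uses at most $2/\gamma$ non-elementary profiles. The profiles on route $j$ still build $\pi_j$.*

*Proof:* Consider a class of $s$ sections, numbered so that $h_1\ge\dots\ge h_s$. Let $g=\lfloor\gamma s\rfloor$. If $g=0$, there are fewer than $1/\gamma$ sections, and we keep their profiles.

Otherwise, for $1\le i\le s-g$, put section $i+g$ in the place previously held by section $i$. Give it the profile $(x,y,h_p)$, where $p$ is the multiple of $g$ with $i<p\le i+g$. Since
$$h_{i+g}\le h_p\le h_i,$$
the section fits its new profile, and that profile is $\preceq$ the one it replaces. At most $s/g\le2/\gamma$ heights are used. The sections of a class have the same end cells, so the two edges connecting each place to its route grow by at most $2\gamma D$ in total.

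Flatten sections $1,\dots,g$ by Lemma 3.3, and put them in the last $g$ places. The value $w=2^{\lfloor\log h\rfloor}$ is common to the class, and $|x|,|y|,w\le h_i$ for every $i$. The elementary profiles of each flattened section therefore build the profile it replaces.

Flattening and placing a section $S$ costs $O(\mathrm{len}(S)+D)$. Within a class, the values $\mathrm{len}(S)+D$ differ by at most a factor of 2. The $g$ flattened sections thus account for at most a $2\gamma$ fraction of their sum. Summing over all classes gives the bound. □

### 3.4. Proof of Theorem 2.2

Apply Lemmas 3.4 and 3.5. The routes now have total length at most $\Lambda+O(\gamma)(\Lambda+mD)$. Route $j$ consists of $O(\lambda)$ parts whose profiles build $\pi_j$.

Choose a representative in each cell. Make each part a piece whose waypoints are the representatives of the cells of its first and last terminals. The pieces on route $j$ then form a chain for $\tau_j$. Passing through the waypoints adds at most $4\gamma D/\lambda$ per piece, or $O(\gamma mD)$ in total. This proves (a).

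For (b), count the three sources of types.

- Unchanged routes contribute $O((K\lambda/\gamma)^{(2c+1)^2})$ types.
- Elementary profiles contribute at most $K^2(2c+1)\lambda$ types.
- The remaining sections contribute at most $2/\gamma$ types per class. By (1), and since $1/\delta=O(K/\gamma)$, their number is $O((K\lambda/\gamma)^{4c^2+2c+2})$.

Since $4c^2+2c+2\le(2c+1)^2$, the bound on $Z_0$ follows. □
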